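\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{aspt}[thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dep}{\operatorname{dep}}

\begin{document}
\title{Long time spatial localization is equivalent to exponential ergodicity for dissipative diffusions on a ring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
High dimensional stochastic models are often made tractable by treating distant components as independent. For nonlinear lattice models, this spatial localization is known on bounded time intervals, and for all times under conditions such as contraction or weak coupling. This article gives a necessary and sufficient condition. The models are nearest neighbor diffusions on a ring, with nondegenerate additive noise, Lipschitz couplings, and a one-sided Lipschitz drift that contracts large differences. No reversibility, monotonicity, homogeneity or weak coupling is assumed. Suppose the total variation dependence between arcs at distance $r$ is $O(r^{-p})$ for some $p>2$, uniformly in time, in the ring size, and over initial laws with independent components of bounded variance. Then the dependence decays exponentially, the model is exponentially ergodic at a rate independent of the ring size, and its response to perturbations is dominated by a stable linear surrogate. The converse implications also hold, and all these properties are equivalent to a criterion at a single time. A second theorem holds in every lattice dimension and assumes only uniform covariance bounds: a summable power law between two sites, and decay at any rate between a site and the distant region. These force the initial condition to be forgotten in a space-time average. The results are applied to spatial averaging, to covariance localization, and to a damped FitzHugh--Nagumo model.
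\end{abstract}

\section{Introduction}
Excitable media, geophysical flows and many other extended systems are modeled by large numbers of locally coupled stochastic differential equations. Only a few simulations of such a model are affordable, so its statistics can be estimated only by exploiting some structure. A widely used one is spatial localization, the near independence of components that are far apart. It allows the sites of one simulation to serve as separate samples \cite{CM17}, and it allows ensemble filters to discard distant entries of a sample covariance \cite{HM01}. These methods run for long times, so the localization they rely on must persist. Existing analyses of localized filters assume this persistence \cite{Tong18}, or derive it in special settings such as weakly coupled linear models \cite{CSW26}.

Chen, Majda and Tong \cite{CMT19} proved localization for nonlinear diffusions on a ring of $N$ sites. By comparison with a linear surrogate, they bounded the covariance between two sites by a term decaying exponentially with their distance, plus a mean field term of order $1/N$. The constant grows exponentially in time unless the surrogate is stable. This requires the drift to contract everywhere, which excludes excitable dynamics. In their simulations of the FitzHugh--Nagumo (FHN) model, localization survived in some regimes and was lost in others, and they noticed that the process did not mix in the regimes where it was lost. This suggests a question. Is some form of stability necessary for long time localization, or can a medium stay localized while it remembers its past?

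For dynamics that are reversible with respect to a Gibbs measure, mixing in space and mixing in time are known to be equivalent \cite{SZ92,MO94,Yos01,DSVW04}. The spatial condition there concerns the Gibbs measure under all boundary conditions. Related equivalences, and the improvement of polynomial rates to exponential ones, are known for monotone systems \cite{Hol85,Lou04}. Without these structures, exponential ergodicity has been obtained from weak coupling \cite{Ebe16}, from finite volume coupling criteria \cite{MS91}, and from the existence of a stationary product measure \cite{MT26}. An activator--inhibitor model is neither reversible nor monotone, and its stationary law is unknown. One spatial dimension and noise cannot be expected to suffice either, since G\'acs \cite{Gac01} constructed noisy automata on the line that keep information forever.

This paper answers the question for nearest neighbor diffusions on a ring with nondegenerate noise and a drift that is dissipative at large distances (Assumption \ref{aspt:main}). Localization is measured by the total variation distance from independence of two arcs, uniformly over times, ring sizes and independent initial data. If this distance is $O(r^{-p})$ at separation $r$, with $p>2$, then it decays exponentially and the model is exponentially ergodic uniformly in $N$. Conversely, exponential ergodicity implies localization. Both are equivalent to the existence of a stable linear surrogate, provided the surrogate is required to dominate the averaged response rather than each trajectory. We know of no earlier derivation of ergodicity from spatial decorrelation that uses neither monotonicity nor the structure of a stationary law. A second theorem assumes only uniform covariance decay, holds in every lattice dimension, and gives forgetting in a space-time average.

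The proof rests on one observation. Perturb a single site of the initial state according to a coin toss. If two distant regions could later both detect the coin, they would be correlated. So under localization at most one side of any cut detects it. Sliding the cut along the ring locates a bounded set of sites whose deletion removes almost all information about the coin, and noise erases a bounded set at a positive rate. A recursion over time scales then improves the resulting slow decay to an exponential one. The sliding cut is in the spirit of the argument of Bravyi and Terhal \cite{BT09} that local quantum codes on a line have bounded distance. The other tools are standard and are credited where they are used.

Section \ref{sec:main} states the results and two applications. Section \ref{sec:analysis} presents the steps of the analysis, and Section \ref{sec:examples} treats linear models and the FHN model. Section \ref{sec:conclusion} concludes and lists what remains open. The detailed proofs are in the Appendix.

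\section{Problem setup and main results}\label{sec:main}
Let $x=(x_1,\dots,x_N)$ with $x_i\in\reals^q$ and $N\ge3$. Indices are cyclic, and $\bfd$ is the distance on the ring. Following \cite{CMT19}, consider
\begin{equation}\label{sys:SDE}
dx_i=f_i(t,x_{i-1},x_i,x_{i+1})\,dt+\frac1N\sum_{j=1}^N h_i(t,x_j)\,dt+\Sigma\,dw_i,
\end{equation}
where the $w_i$ are independent standard Wiener processes in $\reals^q$. The model is called \emph{local} if $h\equiv0$, and we then set $\lambda_H=0$ below.

\begin{aspt}\label{aspt:main}
The matrix $\Sigma$ is invertible. The functions $f_i,h_i$ and their first derivatives in $x$ are continuous in $(t,x)$. There are nonnegative constants, with $\lambda_H\le1$ and $a_0>2a_1$, such that
\begin{gather}
\langle v,\nabla_{x_i}f_i\,v\rangle\le\lambda_0|v|^2,\qquad
\|\nabla_{x_{i\pm1}}f_i\|\le\lambda_F,\qquad
|h_i|,\ \|\nabla h_i\|\le\lambda_H,\label{eqn:A1}\\
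\langle f_i(t,x)-f_i(t,y),x_i-y_i\rangle\le K-a_0|x_i-y_i|^2+a_1\sum_{\bfd(i,j)=1}|x_j-y_j|^2.\label{eqn:A2}
\end{gather}
\end{aspt}

Condition \eqref{eqn:A1} is the finite time hypothesis of \cite{CMT19}, with a bounded mean field. With $K=0$, \eqref{eqn:A2} would be a contraction condition. Here $K$ is arbitrary, so the condition survives the addition of any bounded drift.

We call $q,\Sigma,\lambda_0,\lambda_F,K,a_0,a_1$ the \emph{structural constants}. A \emph{family} is any collection of models satisfying Assumption \ref{aspt:main} with the same constants, typically one model for each $N$. Every estimate stated for a family is uniform over its members.

Let $\mu^x_{s,t}$ be the law of $x(t)$ given $x(s)=x$, and let $P_{s,t}F(x)=\mu^x_{s,t}(F)$. For a signed measure $\nu$ of total mass zero and a set of sites $A$, the total variation norm on $A$ is
\[
\|\nu\|_A=\sup\{\nu(F):\ 0\le F\le1,\ F\text{ depends only on }x_A\}.
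\]
The subscript is dropped when all sites are used. The dependence between disjoint sets $A$ and $B$ under a law $\mu$ is
\[
\dep_\mu(A,B)=\|\mu_{A\cup B}-\mu_A\otimes\mu_B\|.
\]
It bounds the covariance of any two $[0,1]$-valued functions of $x_A$ and $x_B$.

An \emph{arc} is a set of consecutive sites, possibly the whole ring. An initial law is \emph{admissible} if its components are independent and $\E|x_i-\E x_i|^2\le1$. The means are arbitrary. Two configurations are \emph{adjacent} if they differ at only one site, and there by at most $1$. For a family, define
\begin{align*}
D(r)&=\sup\{\dep_\mu(A,B):\ A,B\text{ arcs},\ \bfd(A,B)>r\},\\
\epsilon(u)&=\sup\{\|\mu^x_{s,s+u}-\mu^y_{s,s+u}\|:\ s\ge0,\ x,y\text{ adjacent}\}.
\end{align*}
Both suprema run over all members of the family. In the first, $\mu$ is the law at any time $t$ of a solution started from any admissible law at any time $s\le t$. So $D$ measures long time localization, and $\epsilon$ measures memory. Finally, a \emph{test function} is a $C^1$ function with bounded gradient, and $\delta_i(F)=\sup|\nabla_{x_i}F|$.

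\begin{thm}\label{thm:main}
There is $c_0>0$, depending only on the structural constants, such that the following are equivalent for every family of local models. In (b)--(d), $C$ and $c$ are some positive constants.
\begin{enumerate}[(a)]
\item (Polynomial localization) $D(r)=O(r^{-p})$ for some $p>2$.
\item (Exponential localization) $D(r)\le Ce^{-cr}$.
\item (Exponential ergodicity) For every arc $A$ and all $x,y$ with $\max_i|x_i-y_i|\le1$,
\[
\|\mu^x_{s,t}-\mu^y_{s,t}\|_A\le C|A|e^{-c(t-s)}.
\]
\item (Stable linear surrogate) For every test function $F$ and every site $k$,
\[
\delta_k(P_{s,t}F)\le Ce^{-c(t-s)}\sum_i e^{-c\,\bfd(i,k)}\delta_i(F).
\]
\item (Criterion at one time) $\epsilon(T)\le c_0T^{-4}$ for some $T\ge1$.
\end{enumerate}
\end{thm}

The main implication is from (a) to the others. Its proof uses (a) only for initial laws that are deterministic, or deterministic apart from a fair coin at one site. In particular, $D$ cannot decay like $r^{-3}$ or like a stretched exponential.

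The dependence $\dep_\mu$ is a stronger measure than the covariance of a given observable. The next result assumes only covariance bounds and reaches a weaker conclusion. It holds on tori $\Lambda=(\mathbb Z/N\mathbb Z)^d$ of any fixed dimension. There $\bfd$ is the graph distance, $f_i$ depends on $x_i$ and its $2d$ neighbors, $\lambda_F$ bounds the derivative in each neighbor, and we require $a_0>2d\,a_1$.

\begin{thm}\label{thm:cov}
Consider a family of local models on $d$-dimensional tori. Let $g:\reals^q\to[0,1]$ be measurable and put $g_i(x)=g(x_i)$. Suppose that for all admissible laws at time $0$, the following hold at all times $t$:
\begin{enumerate}[(i)]
\item $|\cov(g_i,g_j)|\le C_1(1+\bfd(i,j))^{-p}$, where $p>d$;
\item $|\cov(g_i,G)|\le\alpha(r)$ for every $[0,1]$-valued function $G$ of the sites at distance more than $r$ from $i$, where $\alpha(r)\to0$.
\end{enumerate}
Then there is a function $\omega(T)\to0$, the same for all members of the family, such that
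\[
\frac1T\int_0^T\frac1{|\Lambda|}\sum_i|P_{0,t}g_i(x)-P_{0,t}g_i(y)|\,dt\le\omega(T)
\qquad\text{whenever }\max_i|x_i-y_i|\le1.
\]
\end{thm}

We return to the ring. Since (e) involves only one time, Theorem \ref{thm:main} tolerates small model errors and a weak mean field. This gives the estimate of \cite{CMT19} with a constant independent of time.

\begin{cor}\label{cor:mean}
Suppose a family of local models satisfies (a)--(e). Then there are $\eta,C,c>0$ with the following property. Add a mean field with $\lambda_H\le\eta$. Add to each $f_i$ a function $\tilde f_i$ of the same variables and regularity, with $|\tilde f_i|\le\eta$ and $\|\nabla\tilde f_i\|\le1$. Then for every admissible initial law, every time $t$, and all test functions $g,g'$ on $\reals^q$,
\begin{equation}\label{eqn:cov}
|\cov(g(x_i(t)),g'(x_j(t)))|\le C\|\nabla g\|_\infty\|\nabla g'\|_\infty\Big(e^{-c\,\bfd(i,j)}+\frac{\lambda_H}N\Big).
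\end{equation}
\end{cor}

Related perturbation results are known for monotone spin systems \cite{CdR} and for local observables of rapidly mixing dynamics \cite{CLMP15}.

\subsection{Sampling with spatial averaging}
The spatial average $\hat g_N(t)=\frac1N\sum_ig(x_i(t))$ replaces an ensemble by one run. Under any of (a)--(e), summing \eqref{eqn:cov} gives
\[
\sup_t\var\hat g_N(t)\le C\|\nabla g\|_\infty^2/N.
\]
By (d), the means of $\hat g_N(t)$ from two initial states $x$ and $y$ differ by at most $Ce^{-ct}\|\nabla g\|_\infty\frac1N\sum_i|x_i-y_i|$. So localization also guarantees a spin-up time that does not grow with $N$.

Theorem \ref{thm:cov} marks a limit of this justification. Suppose a local model, in any dimension, keeps a macroscopic memory of its initial state for times that diverge with $N$, and that this memory is visible in the means of $g$. The phase of a collective oscillation is an example. Then one of the covariance bounds (i) and (ii) must fail.

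\subsection{Localization in data assimilation}
Let $\mathcal C(t)$ be the covariance matrix of a forecast started from an admissible law. Let $\mathcal C^\ell(t)$ be obtained by deleting the blocks with $\bfd(i,j)>\ell$. In the setting of Corollary \ref{cor:mean}, bounding the operator norm by row sums gives
\[
\sup_t\|\mathcal C(t)-\mathcal C^\ell(t)\|\le C(e^{-c\ell}+\lambda_H).
\]
For a local model satisfying (a), the bandwidth therefore needs to grow only logarithmically in the inverse tolerance, whatever the dimension and the lead time. By (e), this can be certified from the response at one finite lead time. These statements concern forecast laws. Conditioning on observations is not analyzed here.

\subsection{Preliminaries}
We write $|x|$ for the Euclidean norm and $\|x\|_\infty=\max_i|x_i|$. The vector $(\delta_i(F))_i$ is denoted by $\delta(F)$, and inequalities between vectors or matrices are entrywise. The positive constants $C,c$ may change from line to line. They depend only on the structural constants and on the constants in the hypothesis at hand. Subscripts indicate further dependence.

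Let $\xi^x(t)$ be the solution of \eqref{sys:SDE} without noise, started from $x$ at the initial time under consideration. Given a reference configuration $\xi$ and a set of sites $S$, let $y^S$ be $y$ with $y_S$ replaced by $\xi_S$, and put $F^S(y)=F(y^S)$. The function $F^S$ does not depend on the sites in $S$.

Let $\Gamma_0$ be the $N\times N$ matrix with entries $\lambda_0$ on the diagonal, $\lambda_F$ where $\bfd(i,j)=1$, and zero elsewhere. Let $\Pi$ have all entries $1/N$, and set $\Gamma=\Gamma_0+\lambda_H\Pi$. This is the linear surrogate of \cite{CMT19}. The norms $|M|_\theta=\max_k\sum_ie^{\theta\bfd(i,k)}|M_{ki}|$ are submultiplicative, and $\Gamma_0$ commutes with $\Pi$. So with $L=1+\lambda_0+2e\lambda_F$,
\begin{equation}\label{eqn:Gamma}
|e^{u\Gamma_0}|_1\le e^{Lu},\qquad |e^{u\Gamma_0}-I|_1\le Lue^{Lu},\qquad
e^{u\Gamma}\le e^{u\Gamma_0}+\lambda_Hue^{Lu}\Pi.
\end{equation}

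\section{Analysis of localization and memory}\label{sec:analysis}
This section states the intermediate results and deduces Theorem \ref{thm:main} from them. Their proofs are in the Appendix.

\subsection{Finite time estimates}
Dissipation keeps every site near the noiseless solution at all times. The other estimates in the first lemma are versions of the comparison principle and the covariance representation of \cite{CMT19}, and of the standard smoothing effect of the noise.

\begin{lem}\label{lem:basic}
Under Assumption \ref{aspt:main}, the following hold for test functions $F,G$ and $s\le t$.
\begin{enumerate}[(i)]
\item If $x(s)=y$, then $\|x_i(t)-\xi_i^x(t)\|_{L^m}\le C_m(1+\|x-y\|_\infty)$ for all $x$, $i$ and $m\ge1$.
\item $\delta(P_{s,t}F)\le e^{(t-s)\Gamma}\delta(F)$, and $|\nabla P_{s,s+1}F|^2\le CP_{s,s+1}(F^2)$.
\item If the law of $x(s)$ is admissible, then
\[
|\cov(F(x(t)),G(x(t)))|\le C\sum_k\Big(\delta_k(P_{s,t}F)\delta_k(P_{s,t}G)+\int_s^t\delta_k(P_{u,t}F)\delta_k(P_{u,t}G)\,du\Big).
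\]
\end{enumerate}
\end{lem}

A surrogate bound also controls dependence in total variation, with no factor for the sizes of the sets.

\begin{lem}\label{lem:TV}
Suppose a local model satisfies, for some $\lambda\neq0$ and $0<\theta\le1$,
\[
\delta_k(P_{s,t}F)\le C_1e^{\lambda(t-s)}\sum_ie^{-\theta\bfd(i,k)}\delta_i(F)\qquad\text{for all }F,\ k,\ s\le t.
\]
\begin{enumerate}[(i)]
\item For $t-s\ge1$ and any set $A$,
\[
\|\mu^x_{s,t}-\mu^y_{s,t}\|_A\le Ce^{\lambda(t-s)}\sum_ke^{-\theta\bfd(k,A)/2}|x_k-y_k|.
\]
\item Let $\mu$ be the law at time $t$ from an admissible law at time $s$. If $A$ is a union of at most two arcs and $B$ is disjoint from $A$, then
\[
\dep_\mu(A,B)\le C\big(1+e^{2\lambda(t-s)}\big)e^{-\theta\bfd(A,B)/4}.
\]
\end{enumerate}
\end{lem}

By Lemma \ref{lem:basic}(ii) and \eqref{eqn:Gamma}, every local model satisfies this hypothesis with $(C_1,\lambda,\theta)=(1,L,1)$.

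\subsection{Where a perturbation is remembered}
Let $\mu,\mu'$ be two laws, $\nu=\mu-\mu'$ and $\bar\mu=\frac12(\mu+\mu')$. Then
\begin{equation}\label{eqn:mix}
\cov_{\bar\mu}(F,G)=\tfrac12\cov_\mu(F,G)+\tfrac12\cov_{\mu'}(F,G)+\tfrac14\nu(F)\nu(G).
\end{equation}
So if all three laws are localized, two distant regions cannot both distinguish $\mu$ from $\mu'$. On a ring this has the following consequence.

\begin{lem}\label{lem:gap}
Let $r\ge1$ be an integer. Suppose each of $\mu,\mu',\bar\mu$ satisfies $\dep(A,B)\le D$ for all arcs with $\bfd(A,B)>r$. Then there is a set $S$ of at most $2r+1$ sites with
\[
\|\mu-\mu'\|_{S^c}\le8\sqrt D.
\]
\end{lem}

The lemma does not say that the sites in $S$ can distinguish the two laws. The difference may lie, for instance, in a parity of many sites. It says that the two laws are almost indistinguishable without $S$, and this is all that is needed.

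\subsection{Erasure by the noise}
The noise can imitate a bounded change of the state, at a cost independent of $N$. Among many well separated changes, most are nearly invisible one time unit later.

\begin{lem}\label{lem:girsanov}
Consider a local model. Let $S_1,\dots,S_J$ be sets at mutual distance at least $3$. Suppose $y^j$ agrees with $y$ outside $S_j$, and $|y^j-y|\le R$. Then for $0\le F\le1$,
\[
\|\mu^{y^j}_{s,s+1}-\mu^y_{s,s+1}\|\le1-\tfrac12e^{-CR^2},\qquad
\sum_{j=1}^J|P_{s,s+1}F(y^j)-P_{s,s+1}F(y)|^2\le e^{CR^2}.
\]
\end{lem}

\begin{lem}\label{lem:erase}
For each $\eta>0$ and each integer $n$ there is $\kappa>0$, depending otherwise only on the structural constants, with the following property. Let $\nu_t$ be the difference of the laws of two solutions of a local model, both started at time $s$ in $\{y:\|y-x\|_\infty\le1\}$ for some $x$. If $\|\nu_t\|\ge\eta$ and $\|\nu_t\|_{S^c}\le\eta/2$ for some set with $|S|\le n$, then
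\[
\|\nu_{t+1}\|\le\|\nu_t\|-\kappa.
\]
\end{lem}

Lemmas \ref{lem:gap} and \ref{lem:erase} show that $\epsilon(u)\to0$ whenever $D(r)\to0$, but at a very slow rate. The forgetting obtained in this way can then replace Lemma \ref{lem:erase} in the same argument. This leads to the recursion
\begin{equation}\label{eqn:rec}
\epsilon(2u)\le8\sqrt{D(r)}+C_m\,r\,\epsilon(u)^{2-1/m}\qquad\text{for all integers }r,m\ge1.
\end{equation}

\begin{prop}\label{prop:fast}
Every family of local models satisfies \eqref{eqn:rec}. If (a) holds, then $u^k\epsilon(u)\to0$ as $u\to\infty$, for every $k$.
\end{prop}

\subsection{Long time stability}
In time $T$ a perturbation reaches $O(T)$ sites. If it has been forgotten with high enough probability by then, the averaged response contracts, and the contraction can be iterated.

\begin{prop}\label{prop:surrogate}
There is $c_0>0$, and for each $T\ge1$ there is $\eta_T>0$, depending otherwise only on the structural constants, with the following property. If a family has $\epsilon(T)\le c_0T^{-4}$ and $\lambda_H\le\eta_T$, then
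\[
\delta_k(P_{s,t}F)\le C_Te^{-c_T(t-s)}\sum_i\Big(e^{-c_T\bfd(i,k)}+\frac{\lambda_H}N\Big)\delta_i(F).
\]
\end{prop}

It remains to pass from (c), whose bound grows with $|A|$, to the whole ring. The second inequality of Lemma \ref{lem:girsanov} allows the ring to be cut at a randomly chosen distance from the perturbation, at negligible cost. The defect $\eta_0$ below is included for use in Corollary \ref{cor:mean}.

\begin{prop}\label{prop:global}
Given $C_1,c_1>0$ and the structural constants, there are $T\ge1$ and $\eta_0>0$ with the following property. Suppose a family of local models satisfies
\begin{equation}\label{eqn:defect}
\|\mu^x_{s,t}-\mu^y_{s,t}\|_A\le C_1|A|\big(e^{-c_1(t-s)}+\eta_0\big)
\end{equation}
for all arcs $A$, all $s\le t$ and all $\|x-y\|_\infty\le1$. Then $\epsilon(T)\le\frac12c_0T^{-4}$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly (b) implies (a). Proposition \ref{prop:fast} shows that (a) implies (e), and Proposition \ref{prop:surrogate} with $\lambda_H=0$ shows that (e) implies (d). Under (d), Lemma \ref{lem:TV} applies with $\lambda=-c$ and $\theta=\min(c,1)$. Its second part gives (b). Its first part gives (c), because $\sum_ke^{-\theta\bfd(k,A)/2}\le C|A|$ and (c) is trivial for $t-s<1$. Finally, (c) implies (e) by Proposition \ref{prop:global}.
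\end{proof}

\section{Test Examples}\label{sec:examples}
\subsection{A linear model}
The local linear model of \cite{CMT19} is
\[
du_i=\big(-au_i+d_u(u_{i+1}-2u_i+u_{i-1})\big)dt+\sigma_u\,dW_i,\qquad d_u\ge0,\quad\sigma_u>0.
\]
For $a>0$ it satisfies \eqref{eqn:A2} with $K=0$, $a_0=a+d_u$ and $a_1=d_u/2$. The $|\cdot|_\theta$ norm of its propagator at time $t$ is at most $\exp(-at+2d_u(e^\theta-1)t)$. Taking $\theta$ small gives (d), and hence (a)--(e).

The case $a=d_u=0$ shows that dissipation cannot be dropped from Theorem \ref{thm:main}. The sites are independent Brownian motions, so $D\equiv0$. But $\epsilon(t)$ is of order $t^{-1/2}$, and (c) fails. The noise cannot be dropped either. The uncoupled system $\dot u_i=u_i-u_i^3$ satisfies \eqref{eqn:A1}, \eqref{eqn:A2} and $D\equiv0$, and it keeps the sign of each $u_i$ forever.

\subsection{A stochastically coupled FHN model}
Consider
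\begin{equation}\label{sys:FHN}
\begin{aligned}
\varepsilon\,du_i&=\big(u_i-\tfrac13u_i^3-v_i+d_u(u_{i+1}-2u_i+u_{i-1})\big)dt+\sqrt\varepsilon\,\sigma_1\,dW_{u_i},\\
dv_i&=(u_i+a-\gamma v_i)\,dt+\sigma_2\,dW_{v_i}.
\end{aligned}
\end{equation}
This is the diffusively coupled model of \cite{CMT19}, with the classical damping $\gamma v_i$ added to the recovery variable. The damping must be positive but may be arbitrarily small. The drift does not contract near $u=0$, so the long time estimate of \cite{CMT19} applies for no choice of parameters.

\begin{cor}\label{cor:FHN}
Fix $\varepsilon,\gamma,\sigma_1,\sigma_2>0$, $d_u\ge0$ and $a\in\reals$, and consider the family \eqref{sys:FHN} with $N\ge3$. Either all of (a)--(e) hold, or (c) fails and $\limsup_{r\to\infty}r^pD(r)=\infty$ for every $p>2$.
\end{cor}

\begin{proof}
Use the variables $x_i=(u_i,v_i/\sqrt\varepsilon)$, in which the coupling between the two components is antisymmetric. Then \eqref{eqn:A1} holds with $\lambda_0=1/\varepsilon$ and $\lambda_F=d_u/\varepsilon$. Write $x_i-y_i=(U_i,V_i)$. Since $(u^3-\tilde u^3)(u-\tilde u)\ge(u-\tilde u)^4/4$, the left side of \eqref{eqn:A2} is at most
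\[
\frac1\varepsilon\Big(U_i^2-\frac{U_i^4}{12}\Big)+\frac{2d_u^2}{\gamma\varepsilon^2}U_i^2-\gamma V_i^2+\frac\gamma4(U_{i-1}^2+U_{i+1}^2).
\]
The quartic term absorbs any multiple of $U_i^2$ at the cost of a constant. So \eqref{eqn:A2} holds with $a_0=\gamma$ and $a_1=\gamma/4$, and Theorem \ref{thm:main} applies.
\end{proof}

The first alternative holds if $\sigma_1=\sigma_2$ and $d_u$ is small. In that case Eberle \cite[Theorem 7]{Ebe16} gives exponential contraction in the $\ell^1$ Wasserstein distance, uniformly in $N$. In dual form this reads $\max_k\delta_k(P_{0,t}F)\le Ce^{-ct}\max_i\delta_i(F)$. Together with the gradient bound in Lemma \ref{lem:basic}(ii), it implies (e).

\section{Conclusions}\label{sec:conclusion}
For local diffusions on a ring that satisfy Assumption \ref{aspt:main}, uniform localization in total variation at a rate $r^{-p}$ with $p>2$ is equivalent to exponential ergodicity and to a stable linear surrogate. In this setting, the link between loss of localization and loss of mixing that was observed in \cite{CMT19} is a theorem. In every lattice dimension, the covariance bounds of Theorem \ref{thm:cov} already exclude macroscopic memory in a space-time average.

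Several questions remain open. We do not know whether the exponent $2$ is optimal, or whether Theorem \ref{thm:main} holds in higher dimensions, where the proof of Lemma \ref{lem:gap} does not apply. Corollary \ref{cor:FHN} does not decide which alternative holds for strong diffusion. Finally, Assumption \ref{aspt:main} excludes the Lorenz 96 model, the FHN model with $\gamma=0$, and unbounded mean field terms.

\appendix
\section{Proof}
Total variation norms are determined by bounded test functions, and we use this without further comment.

\subsection{Moments, derivative flow and covariance}
\begin{proof}[Proof of Lemma \ref{lem:basic}]
Let $b$ be the full drift of \eqref{sys:SDE}. It is $C^1$ in $x$ and one-sided Lipschitz. Since the noise is additive, the solution exists for all times and is a $C^1$ function of the initial state and of the noise path.

(i) Put $z=x(t)-\xi^x(t)$ and $\phi_i=\E|z_i|^{2m}$ for an integer $m\ge1$. These moments are locally bounded in time, by It\^o's formula for $|z|^{2m}$ and the one-sided Lipschitz bound. The mean field adds at most $2|z_i|$ to the right side of \eqref{eqn:A2}. Fix $a'\in(2a_1,a_0)$. It\^o's formula and the inequalities of H\"older and Young give
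\[
\dot\phi_i\le C_m-2ma'\phi_i+4ma_1\max_j\phi_j.
\]
Let $\Phi$ be the maximum of all $\phi_j$ over $[s,t]$. Gr\"onwall's inequality yields $\Phi\le\|x-y\|_\infty^{2m}+C_m+(2a_1/a')\Phi$, which proves (i).

(ii) Let $v$ solve the linearized equation $\dot v=\nabla b\,v$ along the solution started from $x$. By \eqref{eqn:A1}, the right derivative of $|v_i|$ is at most $\sum_j\Gamma_{ij}|v_j|$. Since $\Gamma$ has nonnegative entries,
\begin{equation}\label{eqn:flow}
|v_i(t)|\le\sum_j[e^{(t-s)\Gamma}]_{ij}|v_j(s)|.
\end{equation}
Now $\langle\nabla P_{s,t}F(x),v(s)\rangle=\E\langle\nabla F(x(t)),v(t)\rangle$ and $\Gamma$ is symmetric, so the first claim follows.

For the second claim we use the Bismut--Elworthy--Li formula, in a form with a free choice of control as in \cite{Tha97}. Suppose $F$ depends only on $x_A$, and that either $A$ is the whole ring or the model is local. Put $u=t-s$, and let $\varphi$ decrease linearly from $1$ to $0$ on $[s,t]$. Set $\zeta_i=\varphi v_i$ for $i\in A$ and $\zeta_i=v_i$ otherwise. Define $\psi$ by $\Sigma\psi=\nabla b\,\zeta-\dot\zeta$, where $\Sigma$ acts on each site. Explicitly,
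\[
\Sigma\psi_i=\frac{v_i}u+(1-\varphi)\sum_{j\notin A}\nabla_{x_j}b_i\,v_j\quad(i\in A),\qquad
\Sigma\psi_i=(\varphi-1)\sum_{j\in A}\nabla_{x_j}b_i\,v_j\quad(i\notin A).
\]
The possibly unbounded diagonal blocks of $\nabla b$ do not appear, so $\psi$ is adapted and bounded. The process $\rho=v-\zeta$ solves $\dot\rho=\nabla b\,\rho+\Sigma\psi$ with $\rho(s)=0$. It is therefore the derivative of the solution when the noise is shifted in the direction $\int\psi$. Since $\rho_A(t)=v_A(t)$, Gaussian integration by parts \cite{Nua06} gives
\begin{equation}\label{eqn:bismut}
\langle\nabla P_{s,t}F(x),v(s)\rangle=\E\Big[F(x(t))\int_s^t\langle\psi,dw\rangle\Big],\qquad
|\psi|\le C\Big(\frac{|v_A|}u+|v_{\partial A}|\Big).
\end{equation}
Here $\partial A$ consists of the endpoints of the edges between $A$ and $A^c$. Take $A$ to be the whole ring and $u=1$. The second claim then follows from \eqref{eqn:flow} and the Cauchy--Schwarz inequality.

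(iii) The derivative flow is bounded by \eqref{eqn:flow}, so the Clark--Ocone formula \cite{Nua06} applies and reads
\begin{equation}\label{eqn:clark}
F(x(t))=P_{s,t}F(x(s))+\int_s^t\langle\nabla P_{u,t}F(x(u)),\Sigma\,dw(u)\rangle.
\end{equation}
Let $X=x(s)$, and let $X'$ be an independent copy. Let $X^{(k)}$ be $X$ with its $k$th component taken from $X'$, and let $X^{[k]}$ be $X$ with its first $k$ components taken from $X'$. With $U=P_{s,t}F$ and $V=P_{s,t}G$,
\begin{equation}\label{eqn:rep}
\begin{aligned}
\cov(F(x(t)),G(x(t)))&=\frac12\sum_k\E\big[(U(X)-U(X^{(k)}))(V(X^{[k-1]})-V(X^{[k]}))\big]\\
&\quad+\sum_k\int_s^t\E\langle\Sigma^T\nabla_{x_k}P_{u,t}F,\Sigma^T\nabla_{x_k}P_{u,t}G\rangle(x(u))\,du.
\end{aligned}
\end{equation}
The second line comes from \eqref{eqn:clark} and It\^o's isometry. The first is the formula of \cite{Cha08} for $\cov(U(X),V(X))$. It is obtained by telescoping $V(X)-V(X')$ and exchanging $X_k$ with $X_k'$ in the $k$th term. Since $\E|X_k-X_k'|^2\le2$, (iii) follows.
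\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:TV}]
Put $u=t-s$. Let $\tau_k(A,u)$ be the supremum of $\delta_k(P_{s,s+u}F)$ over all $s$ and all test functions of $x_A$ with $|F|\le1$. Apply \eqref{eqn:bismut} with $v(s)$ a unit vector at site $k$ and $u\le1$. By \eqref{eqn:flow} and \eqref{eqn:Gamma}, we have $|v_A|\le C$ and $|v_{\partial A}|\le Ce^{-\bfd(k,A)}$. If $k\notin A$, we also have $|v_A|\le Cue^{-\bfd(k,A)}$. This gives the first two cases of
\begin{equation}\label{eqn:tau}
\tau_k(A,u)\le C\begin{cases}
u^{-1/2},&u\le1,\ k\in A,\\
u^{1/2}e^{-\bfd(k,A)},&u\le1,\ k\notin A,\\
e^{\lambda u}e^{-\theta\bfd(k,A)/2},&u\ge1.
\end{cases}
\end{equation}
For the third case, apply the hypothesis to $P_{t-1,t}F$ and use
\[
\theta\bfd(i,k)+\bfd(i,A)\ge\tfrac\theta2\bfd(k,A)+\tfrac\theta2\bfd(i,k).
\]
Part (i) follows by changing one site at a time.

Since $A$ and $B$ are disjoint, no site $k$ is in the first case of \eqref{eqn:tau} for both sets. Hence for all $u>0$,
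\[
\tau_k(A,u)\tau_k(B,u)\le Ce^{2\lambda u}e^{-\theta(\bfd(k,A)+\bfd(k,B))/2}.
\]
The sum $\bfd(k,A)+\bfd(k,B)$ is at least $\bfd(A,B)$. It is also at least the distance from $k$ to the nearest of the at most four endpoints of $A$. Therefore
\begin{equation}\label{eqn:tautau}
\sum_k\tau_k(A,u)\tau_k(B,u)\le Ce^{2\lambda u}e^{-\theta\bfd(A,B)/4}.
\end{equation}

Let $\Phi=\sum_lF_l(x_A)G_l(x_B)$ be a finite sum of products of bounded test functions, with $|\Phi|\le1$. By the Stone--Weierstrass theorem such functions determine $\dep_\mu(A,B)$, so it suffices to bound $\sum_l\cov_\mu(F_l,G_l)$. Suppose $\ell$ and $\ell'$ are linear functionals with norms $\tau$ and $\tau'$ for the supremum norm. Then
\[
\Big|\sum_l\ell(F_l)\ell'(G_l)\Big|=\big|\ell\big(x_A\mapsto\ell'(\Phi(x_A,\cdot))\big)\big|\le\tau\tau'.
\]
Each integrand in \eqref{eqn:rep} is a sum of at most $q$ products $\ell(F)\ell'(G)$. The norms are bounded by $\tau_k(A,\cdot)$ and $\tau_k(B,\cdot)$, each multiplied by $\|\Sigma\|$ or by $|X_k-X_k'|$. Summing \eqref{eqn:rep} over $l$ and integrating \eqref{eqn:tautau} in time proves (ii).
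\end{proof}

\subsection{The sliding cut}
\begin{proof}[Proof of Lemma \ref{lem:gap}]
We may assume $D\le1$ and $N>2r+1$. By \eqref{eqn:mix}, any arcs with $\bfd(A,B)>r$ satisfy
\begin{equation}\label{eqn:nocopy}
\|\nu\|_A\|\nu\|_B\le8D.
\end{equation}
Put $n=N-r$, $A_z=\{1,\dots,z\}$ and $B_z=\{z+r+1,\dots,n\}$. The norm on an empty set is zero, and $\bfd(A_z,B_z)=r+1$ when both sets are nonempty.

If $\|\nu\|_{A_n}\le\sqrt{8D}$, take $S=A_n^c$. Otherwise let $z\ge1$ be the first index with $\|\nu\|_{A_z}>\sqrt{8D}$. Then $\|\nu\|_{A_{z-1}}\le\sqrt{8D}$ by the choice of $z$, and $\|\nu\|_{B_z}\le\sqrt{8D}$ by \eqref{eqn:nocopy}. Let $S$ be the complement of $A_{z-1}\cup B_z$, so that $|S|\le2r+1$. On $S^c$, each of $\mu$ and $\mu'$ is within $D$ of the product of its marginals on the two arcs. Hence
\[
\|\nu\|_{S^c}\le\|\nu\|_{A_{z-1}}+\|\nu\|_{B_z}+2D\le2\sqrt{8D}+2D\le8\sqrt D.\qedhere
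\]
\end{proof}

\subsection{Coupling by change of measure}
\begin{proof}[Proof of Lemma \ref{lem:girsanov}]
We adapt the coupling of \cite{ATW06} so that its control is supported near $S_j$. Let $x(t)$ start from $y$. Let $z(t)$ vanish outside $S_j$, start from $y^j-y$, and solve
\[
\dot z_i=f_i(t,x+z)-f_i(t,x)-(L+1)R\,\frac{z_i}{|z|},\qquad i\in S_j,
\]
until it reaches zero. After that it stays at zero. By \eqref{eqn:A1}, $\frac d{dt}|z|\le L|z|-(L+1)R\le-R$ while $0<|z|\le R$. So $|z|\le R$ throughout, and $z(s+1)=0$.

The process $x+z$ starts from $y^j$ and solves \eqref{sys:SDE} with $dw$ replaced by $dw+\psi^jdt$, where
\[
\Sigma\psi^j=\dot z-f(t,x+z)+f(t,x).
\]
The control $\psi^j$ is adapted, satisfies $|\psi^j|\le CR$, and vanishes at sites with $\bfd(i,S_j)>1$. Let
\[
Z_j=\exp\Big(-\int_s^{s+1}\langle\psi^j,dw\rangle-\frac12\int_s^{s+1}|\psi^j|^2dt\Big).
\]
By Girsanov's theorem,
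\[
P_{s,s+1}F(y^j)-P_{s,s+1}F(y)=\E[(Z_j-1)F(x(s+1))],\qquad\E Z_j^2\le e^{CR^2}.
\]
So the total variation distance is at most $1-\E\min(Z_j,1)$. For $0<\beta\le1$ and $Z\ge0$ we have $\min(Z,1)\ge\beta Z-\beta^2Z^2/4$. Taking $\beta=e^{-CR^2}$ proves the first inequality.

For $j\ne l$ the controls have disjoint supports. Thus $Z_jZ_l$ is again an exponential martingale at its final time, and $\E Z_jZ_l=1$. The variables $Z_j-1$ are therefore orthogonal in $L^2$, and Bessel's inequality gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:erase}]
Write $\nu_t=\mu-\mu'=\nu^+-\nu^-$, the last being the Jordan decomposition. Then $\nu^+\le\mu$ and $\nu^-\le\mu'$, and both parts have mass $\|\nu_t\|$. Their marginals on $S^c$ have a common part of mass $\|\nu_t\|-\|\nu_t\|_{S^c}\ge\eta/2$. So there is a coupling $\pi$ of $\nu^+$ and $\nu^-$ that gives mass at least $\eta/2$ to pairs $(y,y')$ which agree outside $S$.

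By Lemma \ref{lem:basic}(i) and Chebyshev's inequality, $\pi(|y_S-y_S'|>R)\le Cn/R^2$. Choose $R$ so that this is at most $\eta/4$. Then Lemma \ref{lem:girsanov} applies to a set of pairs of mass at least $\eta/4$, and
\[
\|\nu_{t+1}\|\le\int\|\mu^y_{t,t+1}-\mu^{y'}_{t,t+1}\|\,d\pi\le\|\nu_t\|-\frac\eta8e^{-CR^2}.\qedhere
\]
\end{proof}

\subsection{From localization to forgetting}
\begin{proof}[Proof of Proposition \ref{prop:fast}]
Let $x,x'$ be adjacent and $\nu_t=\mu^x_{s,t}-\mu^{x'}_{s,t}$. The point masses at $x$ and $x'$ are admissible, and so is their even mixture. So Lemma \ref{lem:gap} applies to $\nu_t$ at every time, with $D=D(r)$.

\emph{Step 1: the recursion.} Let $0\le F\le1$, $H=P_{s+u,s+2u}F$ and $\nu=\nu_{s+u}$. Take $S$ from Lemma \ref{lem:gap}, and use the reference configuration $\xi=\xi^x(s+u)$. Then $|\nu(H^S)|\le8\sqrt{D(r)}$. Joining $y$ to $y^S$ by a chain of adjacent configurations gives
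\[
|H(y)-H^S(y)|\le\epsilon(u)\sum_{i\in S}(1+|y_i-\xi_i|).
\]
The measure $|\nu|$ has mass at most $2\epsilon(u)$ and is dominated by the sum of the two laws. H\"older's inequality and Lemma \ref{lem:basic}(i) give
\begin{equation}\label{eqn:holder}
\int(1+|y_i-\xi_i|)\,d|\nu|\le C_m\epsilon(u)^{1-1/m}.
\end{equation}
Since $\nu_{s+2u}(F)=\nu(H^S)+\nu(H-H^S)$, this proves \eqref{eqn:rec}.

\emph{Step 2: qualitative decay.} Assume (a). Given $\eta>0$, choose $r$ with $8\sqrt{D(r)}\le\eta/2$. The norm $\|\nu_t\|$ is nonincreasing. By Lemmas \ref{lem:gap} and \ref{lem:erase}, it drops by $\kappa$ in each unit of time as long as it is at least $\eta$. Hence $\epsilon(u)\le\eta$ for $u\ge1+1/\kappa$, and so $\epsilon(u)\to0$.

\emph{Step 3: iteration.} Choose $\beta\in(2/p,1)$ and $m$ with $\beta+1/m<1$. If $\epsilon(u)>0$, take $r=\lceil\epsilon(u)^{-\beta}\rceil$ in \eqref{eqn:rec}. This gives $\epsilon(2u)\le C\epsilon(u)^{1+2\sigma}$, where
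\[
2\sigma=\min\{\beta p/2-1,\ 1-\beta-1/m\}>0.
\]
The same bound is trivial if $\epsilon(u)=0$. By Step 2 there is $u_0\ge1$ with $\epsilon(u_0)\le1/2$ and $C\epsilon(u_0)^\sigma\le1$. Then $\epsilon(2^ju_0)\le2^{-(1+\sigma)^j}$ for all $j$. Since $\epsilon$ is nonincreasing, it decays faster than any power.
\end{proof}

\subsection{Construction of the surrogate}
\begin{proof}[Proof of Proposition \ref{prop:surrogate}]
Let $R\ge1$ be an integer. Let $B$ be the matrix with entries $\mathbf 1_{\bfd(i,k)\le R}$, and let $E_u$ be $e^{u\Gamma}$ with the entries at distance at most $R$ set to zero. Let $\Delta_k(H)$ be the supremum of $|H(x)-H(x')|$ over adjacent configurations that differ at site $k$. Fix $k$ and put $S=\{i:\bfd(i,k)\le R\}$. Note that $\delta_i(F^S)$ vanishes on $S$ and is at most $\delta_i(F)$ elsewhere.

First let $x,x'$ be adjacent at $k$, with $\nu=\mu^x_{s,s+T}-\mu^{x'}_{s,s+T}$ and $\xi=\xi^x(s+T)$. The bound \eqref{eqn:holder} does not use locality. With $m=2$ it gives $|\nu(F-F^S)|\le C\sqrt{\epsilon(T)}\sum_{i\in S}\delta_i(F)$. Lemma \ref{lem:basic}(ii) gives $|\nu(F^S)|\le[E_T\delta(F)]_k$. Hence
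\begin{equation}\label{eqn:step1}
\Delta(P_{s,s+T}F)\le\big(C\sqrt{\epsilon(T)}\,B+E_T\big)\delta(F).
\end{equation}

Next fix a test function $H$ and a point $x$, and take $\xi=\xi^x(s+1)$. We have
\[
|H(y)-H^S(y)|\le\sum_{i\in S}\Delta_i(H)(1+|y_i-\xi_i|).
\]
Apply the second bound of Lemma \ref{lem:basic}(ii) to $H-H^S$ at the point $x$, and the first bound to $H^S$. With Lemma \ref{lem:basic}(i), this gives
\begin{equation}\label{eqn:step2}
\delta(P_{s,s+1}H)\le CB\Delta(H)+E_1\delta(H).
\end{equation}
Taking $H=P_{s+1,s+1+T}F$ and combining \eqref{eqn:step1} with \eqref{eqn:step2},
\[
\delta(P_{s,s+T+1}F)\le M\delta(F),\qquad M=C\sqrt{\epsilon(T)}\,B^2+CBE_T+E_1e^{T\Gamma}.
\]

Let $M_0$ be the same expression with $\Gamma_0$ in place of $\Gamma$. By \eqref{eqn:Gamma},
\[
|M_0|_0\le CR^2\sqrt{\epsilon(T)}+CRe^{LT-R}.
\]
Take $R=\lceil C_2T\rceil$, with $C_2$ so large that the last term is at most $1/8$ for all $T\ge1$. Then choose $c_0$ so that the first term is at most $1/8$ when $\epsilon(T)\le c_0T^{-4}$. We also have $|M_0|_1\le C_T$. By H\"older's inequality, $|M_0|_\theta\le|M_0|_0^{1-\theta}|M_0|_1^\theta\le1/3$ for some $\theta\in(0,1]$ depending on $T$.

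All these matrices are nonnegative and circulant, so multiplying one of them by $\Pi$ gives its row sum times $\Pi$. Thus \eqref{eqn:Gamma} implies $M\le M_0+C_T\lambda_H\Pi$. If $C_T\lambda_H\le1/4$, then
\[
[M^n]_{ki}\le[M_0^n]_{ki}+\frac{(|M_0|_0+C_T\lambda_H)^n-|M_0|_0^n}N
\le3^{-n}e^{-\theta\bfd(i,k)}+n2^{1-n}C_T\frac{\lambda_H}N.
\]
Divide $[s,t]$ into $n$ intervals of length $T+1$ and one shorter interval. Using Lemma \ref{lem:basic}(ii) and \eqref{eqn:Gamma} on the shorter one completes the proof.
\end{proof}

\subsection{From arcs to the whole ring}
\begin{proof}[Proof of Proposition \ref{prop:global}]
For a large integer $n$, put
\[
t_1=n^7,\quad T=t_1+n+1,\quad r_1=\lceil12Lt_1\rceil,\quad r_2=\lceil12Ln\rceil,\quad J=\lceil e^{n^6}\rceil,\quad\eta_0=e^{-c_1t_1}.
\]
Call a quantity \emph{negligible} if it is at most $C_mn^{-m}$ for every $m$. Since $T\le3n^7$, it suffices to show that $\epsilon(T)$ is negligible.

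\emph{Step 1: comparison outside a buffer.} Let $u\in\{n,t_1\}$ and $r=\lceil12Lu\rceil$. Let $A$ be an arc, or a union of two arcs at distance more than $r$, and let $\bfd(A,B)>r$. We claim that if $y,y'$ agree outside $A$ and $\|y-y'\|_\infty\le n$, then
\begin{equation}\label{eqn:transfer}
\|\mu^y_{s,s+u}-\mu^{y'}_{s,s+u}\|_{A\cup B}\le Cn|A|\big(e^{-c_1u}+e^{-Lu}\big).
\end{equation}
Use Lemma \ref{lem:TV} with $(\lambda,\theta)=(L,1)$. By its second part, each law is within $Ce^{2Lu-r/4}\le Ce^{-Lu}$ of the product of its marginals on $B$ and on the arcs of $A$. By its first part, the marginals on $B$ differ by at most $Cn|A|e^{Lu-r/2}$. On each arc of $A$, apply \eqref{eqn:defect} along a chain of $n$ steps from $y$ to $y'$, noting that $\eta_0\le e^{-c_1u}$. This proves \eqref{eqn:transfer}.

\emph{Step 2: cutting the ring.} Shift time so that $s=0$. Let $x,x'$ be adjacent at $k$, and put $\mu=\mu^x_{0,t_1}$, $\mu'=\mu^{x'}_{0,t_1}$ and $\nu=\mu-\mu'$. If $N\le40Jr_1$, then $\|\nu\|$ is negligible by \eqref{eqn:defect}, and we are done. Otherwise define
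\[
S_j=\{i:\ 10jr_1<\bfd(i,k)\le(10j+1)r_1\},\qquad j=1,\dots,J.
\]
Each $S_j$ consists of two arcs, and all $2J$ arcs are at mutual distance at least $9r_1$.

Let $0\le F\le1$, $H=P_{t_1,T}F$ and $\xi=\xi^x(t_1)$. Apply \eqref{eqn:transfer} with $u=t_1$, where $A$ and $B$ are the inner and outer arcs of $S_j^c$. Since $|A|\le CJr_1$, it shows that $\nu(H^{S_j})$ is negligible for every $j$. It remains to show that
\begin{equation}\label{eqn:average}
\frac1J\sum_j\int|H(y)-H(y^{S_j})|\,(\mu+\mu')(dy)
\end{equation}
is negligible.

\emph{Step 3: most cuts are invisible.} Call $j$ \emph{good} for $y$ if $\|y-y^{S_j}\|_\infty\le n$. By Lemma \ref{lem:basic}(i), Markov's inequality and a union bound over the $2r_1$ sites, each $j$ is good outside a set of negligible measure under $\mu+\mu'$.

Fix $y$ and put $S_j'=\{i:1\le\bfd(i,S_j)\le r_2\}$. For good $j$, apply \eqref{eqn:transfer} with $u=n$ and $A=S_j$. It shows that the laws at time $t_1+n$ started from $y$ and from $y^{S_j}$ at time $t_1$ differ negligibly outside $S_j'$. Draw $z$ from the first law. Given $z$, draw $z^j$ with the second law, using a coupling that is maximal for the coordinates outside $S_j'$. Lemma \ref{lem:basic}(i), centered at $\xi^y$, gives $\|z_i^j-z_i\|_{L^m}\le C_mn$. So for each good $j$, except with negligible probability,
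\begin{equation}\label{eqn:event}
z^j=z\text{ outside }S_j'\qquad\text{and}\qquad|z^j-z|^2\le4r_2n^4.
\end{equation}

Let $H_1=P_{T-1,T}F$, so that $H(y)-H(y^{S_j})=\E[H_1(z)-H_1(z^j)]$. The sets $S_j'$ are at mutual distance at least $3$. For each realization, apply Lemma \ref{lem:girsanov} to the good $j$ for which \eqref{eqn:event} holds. By the Cauchy--Schwarz inequality, these $j$ contribute at most $J^{-1/2}e^{Cn^5}$ to $\frac1J\sum_j|H_1(z)-H_1(z^j)|$, and this is negligible. The remaining indices form a negligible fraction in expectation, and each of their terms is at most $1$. Hence \eqref{eqn:average} is negligible.
\end{proof}

\subsection{Model error and mean field interaction}
\begin{proof}[Proof of Corollary \ref{cor:mean}]
Let $\eta\le1$. Consider first all local models with drift $f+\hat f$, where $|\hat f_i|\le2\eta$ and $\|\nabla\hat f_i\|\le1$. By Young's inequality they share structural constants that do not depend on $\eta$. We use these constants to define $c_0$. Let $\hat P$ and $\hat\E$ refer to such a model. Taking expectations in \eqref{eqn:clark} after the Girsanov transformation that adds the drift $\hat f$,
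\[
\hat P_{s,t}F(x)-P_{s,t}F(x)=\int_s^t\hat\E\langle\hat f(u,x(u)),\nabla P_{u,t}F(x(u))\rangle\,du.
\]
By (d), the bound \eqref{eqn:tau} holds for $P$ with $\lambda<0$. So the right side is at most $C\eta|A|$ in absolute value when $F$ depends on $x_A$ and $|F|\le1$. Together with (c), this gives \eqref{eqn:defect} for small $\eta$. By Proposition \ref{prop:global}, these local models have $\epsilon(T)\le\frac12c_0T^{-4}$, with $T$ independent of $\eta$.

Now consider the model with drift $f+\tilde f$ and mean field $\bar h_i(t,x)=\frac1N\sum_jh_i(t,x_j)$. Let $x,x'$ be adjacent initial states at time $s$. Let $m_i(t)$ be the mean of $\bar h_i(t,x(t))$ when starting from $x$, extended as a constant to earlier times. Each coordinate of $\bar h_i$ has $\delta_k\le\eta/N$ for all $k$. By Lemma \ref{lem:basic}(ii) and (iii), for $t\le s+T$ its variance is at most $C_T\eta^2/N$, and its means from $x$ and $x'$ differ by at most $C_T\eta/N$. So from either initial state,
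\[
\sum_i\E|\bar h_i(t,x(t))-m_i(t)|^2\le C_T\eta^2.
\]
By Girsanov's theorem and Pinsker's inequality, replacing $\bar h$ by $m$ changes each of the two laws at time $s+T$ by at most $C_T\eta$ in total variation. The resulting model is local, with $\hat f=\tilde f+m$. Hence the mean field models satisfy $\epsilon(T)\le\frac12c_0T^{-4}+C_T\eta$.

For small $\eta$, Proposition \ref{prop:surrogate} applies. Insert its conclusion into Lemma \ref{lem:basic}(iii), and use
\[
\sum_k\Big(e^{-c\bfd(i,k)}+\frac{\lambda_H}N\Big)\Big(e^{-c\bfd(j,k)}+\frac{\lambda_H}N\Big)\le C\Big(e^{-c\bfd(i,j)/2}+\frac{\lambda_H}N\Big).
\]
This gives \eqref{eqn:cov}.
\end{proof}

\subsection{Covariance decay in any dimension}
\begin{proof}[Proof of Theorem \ref{thm:cov}]
The proofs of Lemmas \ref{lem:basic}(i), \ref{lem:girsanov} and \ref{lem:erase} use the lattice only through the number of neighbors of a site. They hold on the torus with $2d$ neighbors in place of $2$.

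Fix $x,y$ with $\|x-y\|_\infty\le1$, and $\theta\in(0,1)$. Let $Z_k$ be independent Bernoulli variables with mean $\theta$. Start site $k$ at $y_k$ if $Z_k=1$, and at $x_k$ otherwise. This initial law is admissible, and it remains so when some $Z_k$ are fixed or their means are changed. Let $\nu_t^k$ be the law of $x(t)$ given $Z_k=1$, minus its law given $Z_k=0$. Put
\[
J_{ik}=\nu_t^k(g_i),\qquad m_k=\max_i|J_{ik}|,\qquad s_k=\sum_i|J_{ik}|.
\]
Write $\langle\cdot\rangle$ for the average over $k\in\Lambda$ and $t\in[0,T]$. Since $\frac d{d\theta}\E g_i(x(t))=\sum_kJ_{ik}$, the quantity to be estimated is at most $\int_0^1\langle s\rangle\,d\theta$.

\emph{Step 1: large responses are rare in time.} Apply \eqref{eqn:mix} with $Z_k$ made fair, and use hypothesis (ii). If $S$ is the ball of radius $r$ around $i$, then
\[
|J_{ik}|\,\|\nu_t^k\|_{S^c}\le8\alpha(r).
\]
Given $\eta>0$, choose $r$ with $8\alpha(r)\le\eta^2/2$. Whenever $m_k\ge\eta$ at time $t$, Lemma \ref{lem:erase} applies with the ball around a maximizing site. It gives $\|\nu^k_{t+1}\|\le\|\nu_t^k\|-\kappa$. Since $\int_0^\infty(\|\nu_t^k\|-\|\nu_{t+1}^k\|)\,dt\le1$, the set of such times has measure at most $1/\kappa$. Hence $\langle m^2\rangle\le\eta^2+1/(\kappa T)$. Optimizing over $\eta$ gives $\langle m^2\rangle\le\omega_1(T)$, where $\omega_1(T)\to0$ does not depend on $\theta$, $x$, $y$ or the model.

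\emph{Step 2: responses at distant sites overlap little.} Let $r=\bfd(i,j)$. We claim that
\begin{equation}\label{eqn:overlap}
\theta(1-\theta)\sum_k|J_{ik}J_{jk}|\le\rho(r):=C(1+r)^{-p}\log^2(2+r).
\end{equation}
Expand $\E[g_i(x(t))\,|\,Z]$ in the orthonormal basis $\prod_{k\in S}(Z_k-\theta)/\sqrt{\theta(1-\theta)}$, $S\subset\Lambda$, with coefficients $\hat g_i(S)$. Then $\hat g_i(\{k\})=\sqrt{\theta(1-\theta)}\,J_{ik}$. For any $W\subset\Lambda$, the law of total covariance and hypothesis (i) give
\[
\Big|\sum_{\emptyset\ne S\subset W}\hat g_i(S)\hat g_j(S)\Big|
=\big|\cov(g_i,g_j)-\E\cov(g_i,g_j\,|\,Z_W)\big|\le2C_1(1+r)^{-p}.
\]
Let $W_0$ be the set of $k$ for which $J_{ik}J_{jk}$ has a given sign. Average over the random set $W$ that contains each point of $W_0$ independently with probability $z$. The polynomial
\[
\phi(z)=\sum_{\emptyset\ne S\subset W_0}z^{|S|}\hat g_i(S)\hat g_j(S)
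\]
then obeys the same bound on $[0,1]$. By Parseval's identity, the absolute values of its coefficients sum to at most $1$. So on $[0,\frac12]$, truncating it at degree $n$ changes it by at most $2^{-n}$. Markov's inequality for polynomials says that $\max|Q'|\le4n^2\max|Q|$ on this interval if $Q$ has degree at most $n$. Therefore
\[
|\phi'(0)|\le4n^2\big(2C_1(1+r)^{-p}+2^{-n}\big).
\]
Taking $n=\lceil p\log_2(2+r)\rceil$ and adding the two signs proves \eqref{eqn:overlap}.

\emph{Step 3: conclusion.} Let $\beta(R)=\sum_{i\in\mathbb Z^d,\,|i|_1>R}\rho(|i|_1)$, where $|i|_1$ is the $\ell^1$ norm. It tends to zero because $p>d$. Split the sum $s_k^2=\sum_{i,j}|J_{ik}J_{jk}|$ according to whether $\bfd(i,j)\le R$. Then
\[
\langle s^2\rangle\le(2R+1)^d\langle ms\rangle+\frac{\beta(R)}{\theta(1-\theta)}.
\]
By Young's inequality and Step 1,
\[
\langle s^2\rangle\le(2R+1)^{2d}\omega_1(T)+\frac{2\beta(R)}{\theta(1-\theta)}.
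\]
Take square roots and integrate over $\theta$. The theorem holds with
\[
\omega(T)=\inf_R\Big\{(2R+1)^d\sqrt{\omega_1(T)}+\pi\sqrt{2\beta(R)}\Big\}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{ATW06} M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.} 130, 2006.
\bibitem{BT09} S. Bravyi and B. Terhal. A no-go theorem for a two-dimensional self-correcting quantum memory based on stabilizer codes. \emph{New J. Phys.} 11, 2009.
\bibitem{Cha08} S. Chatterjee. A new method of normal approximation. \emph{Ann. Probab.} 36, 2008.
\bibitem{CM17} N. Chen and A. J. Majda. Beating the curse of dimension with accurate statistics for the Fokker--Planck equation in complex turbulent systems. \emph{Proc. Natl. Acad. Sci.} 114, 2017.
\bibitem{CMT19} N. Chen, A. J. Majda and X. T. Tong. Spatial localization for nonlinear dynamical stochastic models for excitable media. arXiv:1901.07318, 2019.
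\bibitem{CSW26} X. Cheng, D. Sanz-Alonso and N. Waniorek. Time-uniform accuracy of ensemble Kalman filters with localization. arXiv:2609.23927, 2026.
\bibitem{CdR} N. Crawford and W. De Roeck. Stability of the uniqueness regime for ferromagnetic Glauber dynamics under non-equilibrium perturbations. arXiv:1612.02620, 2016.
\bibitem{CLMP15} T. S. Cubitt, A. Lucia, S. Michalakis and D. P\'erez-Garc\'ia. Stability of local quantum dissipative systems. \emph{Comm. Math. Phys.} 337, 2015.
\bibitem{DSVW04} M. Dyer, A. Sinclair, E. Vigoda and D. Weitz. Mixing in time and space for lattice spin systems: a combinatorial view. \emph{Random Structures Algorithms} 24, 2004.
\bibitem{Ebe16} A. Eberle. Reflection couplings and contraction rates for diffusions. \emph{Probab. Theory Related Fields} 166, 2016. Theorem numbering as in arXiv:1305.1233.
\bibitem{Gac01} P. G\'acs. Reliable cellular automata with self-organization. \emph{J. Stat. Phys.} 103, 2001.
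\bibitem{Hol85} R. Holley. Possible rates of convergence in finite range, attractive spin systems. \emph{Contemp. Math.} 41, 1985.
\bibitem{HM01} P. L. Houtekamer and H. L. Mitchell. A sequential ensemble Kalman filter for atmospheric data assimilation. \emph{Mon. Weather Rev.} 129, 2001.
\bibitem{Lou04} P.-Y. Louis. Ergodicity of PCA: equivalence between spatial and temporal mixing conditions. \emph{Electron. Commun. Probab.} 9, 2004.
\bibitem{MS91} C. Maes and S. B. Shlosman. Ergodicity of probabilistic cellular automata: a constructive criterion. \emph{Comm. Math. Phys.} 135, 1991.
\bibitem{MT26} I. Marcovici and S. Taati. Positive-rate PCA and IPS with stationary Bernoulli measures are rapidly forgetful. arXiv:2605.16904, 2026.
\bibitem{MO94} F. Martinelli and E. Olivieri. Approach to equilibrium of Glauber dynamics in the one phase region, I and II. \emph{Comm. Math. Phys.} 161, 1994.
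\bibitem{Nua06} D. Nualart. \emph{The Malliavin Calculus and Related Topics}. Second edition, Springer, 2006.
\bibitem{SZ92} D. W. Stroock and B. Zegarlinski. The logarithmic Sobolev inequality for discrete spin systems on a lattice. \emph{Comm. Math. Phys.} 149, 1992.
\bibitem{Tha97} A. Thalmaier. On the differentiation of heat semigroups and Poisson integrals. \emph{Stochastics Stochastics Rep.} 61, 1997.
\bibitem{Tong18} X. T. Tong. Performance analysis of local ensemble Kalman filter. \emph{J. Nonlinear Sci.} 28, 2018.
\bibitem{Yos01} N. Yoshida. The equivalence of the log-Sobolev inequality and a mixing condition for unbounded spin systems on the lattice. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 37, 2001.
\end{thebibliography}
\end{document}
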